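# Supermodular Refinements of Max-Sum Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A max-sum classifier can be evaluated and learned efficiently if its graph is acyclic or if its quality functions are supermodular. We ask how many labels it takes to make a given classifier supermodular when each label may be split into ordered sublabels. The answer is governed by the tree-depth $h$ of the graph. A classifier with $k$ labels never needs more than $k^h$ sublabels per object, and on every fixed graph some classifiers need $k^{h-o(1)}$. The cost is therefore superpolynomial already on chains, and this holds even for the Potts model. For a Potts chain with a fixed number $k$ of labels and growing length $n$, the number of sublabels is polynomial in $n$ with exponent $(1-o(1))\log_2 k$, where $o(1)$ refers to large $k$. The proof of the last result uses circle packings. The lower bounds allow additional edges, auxiliary objects and supermodular terms of any order.

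**Keywords:** max-sum classifier, supermodularity, graph cuts, tree-depth, Potts model

## 1. Introduction

Consider a graph $(\mathcal T,\mathcal E)$ on $n\ge2$ objects and a set $\mathcal Y$ of $k\ge2$ labels. The quality of a labeling $\mathbf y\in\mathcal Y^{\mathcal T}$ is

$$F(\mathbf y)=\sum_{t\in\mathcal T}q_t(y_t)+G(\mathbf y),\qquad G(\mathbf y)=\sum_{\{t,t'\}\in\mathcal E}g_{tt'}(y_t,y_{t'}).\tag{1}$$

The maximizers of $F$ are the *solutions* of the max-sum problem. A *max-sum classifier* keeps the functions $\mathbf g$ fixed, obtains the functions $\mathbf q$ from its observations, and returns a solution.

Franc and Savchynskyy (2008) extended discriminative learning from acyclic classifiers to two further tractable classes. The first consists of the supermodular classifiers, with any graph and any number of ordered labels. The second consists of the classifiers with a strictly trivial equivalent, and it contains both the acyclic and the supermodular problems with a unique solution.

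Since the first class puts no limit on the number of labels, one can try to enter it by splitting each label into several sublabels, placed at different positions of the order. This article determines the price of doing so. If the price were polynomial on acyclic graphs, then one of the two classical tractable cases would be a special case of the other. We show that it is not.

Throughout, $\log$ denotes the binary logarithm.

### 1.1 Existing Results

A supermodular problem with $K$ labels reduces to a minimum cut with $K-1$ nodes per object (Ishikawa, 2003; Schlesinger and Flach, 2006). Schlesinger (2007) showed how to decide in polynomial time whether reordering the labels makes a problem supermodular. This is the case of our question in which nothing is split.

Kolmogorov and Zabih (2004), Živný et al. (2009) and Iwamasa (2016) studied which functions can be represented by cuts with auxiliary nodes. These works concern the existence of a representation. In our setting a representation always exists, and the issue is its size.

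The closest quantitative results come from monotone complexity. Komarath et al. (2020) proved that the homomorphism polynomial from a fixed graph of tree-depth $h$ into $k$ vertices has monotone formula size $\Theta(k^h)$. Our construction is the analogue of their upper bound, and in Section 4 we borrow their strategy of extracting an elimination forest from each solution. Quasi-polynomial bounds for monotone formulas that detect paths are due to Karchmer and Wigderson (1990) and Grigni and Sipser (1995). Formula bounds do not apply directly here, because a supermodular problem need not have the nested structure of a formula.

Grigni and Sipser (1992) showed that monotone nondeterministic logarithmic space is not closed under complement. This anticipates, qualitatively, a superpolynomial gap between paths and cuts when the number of states grows. We know of no earlier determination of the exponent, either for general graphs or for chains with a fixed label set.

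The idea of using circle packings to control sparse random subsets of an arbitrary planar graph comes from percolation theory, in particular from Peled (2020). We need a counting statement that tolerates dependent events, and we prove it in Appendix A.

### 1.2 Contributions

- We show that $k^h$ sublabels always suffice on a graph of tree-depth $h$ (Theorem 1), and that $\big(k/(12n^3\ln k)\big)^h$ are sometimes necessary (Theorem 2). Thus the exponent of $k$ equals the tree-depth for every graph.
- We show that the Potts chain needs $(n/k)^{(1-o(1))\log k}$ sublabels, while $k\,n^{\log k}$ suffice (Theorem 3). The error term does not depend on $n$.
- We deduce that the worst case on chains is $k^{(1-o(1))h}$, uniformly in the length (Corollary 1).

The lower bounds also apply to the number of nodes in any minimum cut formulation from which the labels are read off linearly (Lemma 2).

### 1.3 Structure of the Article

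Section 2 defines refinements and constructs them. Section 3 describes their solution sets. General graphs are treated in Section 4 and chains in Section 5. Section 6 concludes. Two lemmas on paths in planar graphs are proved in the appendices.

## 2. Supermodular Refinements

### 2.1 Definition

On a product of totally ordered sets, let $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum. A function $G'$ is *supermodular* if

$$G'(\mathbf z\wedge\mathbf z')+G'(\mathbf z\vee\mathbf z')\ge G'(\mathbf z)+G'(\mathbf z')\quad\text{for all }\mathbf z,\mathbf z'.$$

Adding a function of one coordinate preserves this property.

**Definition 1** *A* supermodular refinement *of $\mathbf g$ with $K$ sublabels consists of totally ordered sets $\mathcal Z_t$ with $|\mathcal Z_t|\le K$, surjective maps $\pi_t\colon\mathcal Z_t\to\mathcal Y$, and a supermodular function $G'$ on $\prod_t\mathcal Z_t$ such that*

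$$G(\mathbf y)=\max\{G'(\mathbf z)\mid\pi(\mathbf z)=\mathbf y\},\qquad\mathbf y\in\mathcal Y^{\mathcal T}.\tag{2}$$

*Here $\pi$ acts coordinatewise. The smallest possible $K$ is denoted by $\sigma(\mathbf g)$.*

Given a refinement, we solve (1) by maximizing the supermodular function

$$F'(\mathbf z)=\sum_tq_t(\pi_t(z_t))+G'(\mathbf z)$$

and applying $\pi$. This includes loss-augmented classification with an additive loss, which only changes $\mathbf q$.

Condition (2) is forced, up to a constant, if the two classifiers are to agree whenever (1) has a unique solution. Indeed, $\max F$ and $\max F'$ are then continuous piecewise linear functions of $\mathbf q$ with the same gradient almost everywhere, so they differ by a constant. Giving a large bonus to the labels of $\mathbf y$ yields (2) up to that constant.

The function $G'$ need not be pairwise. Auxiliary objects are covered as well, since maximizing over some coordinates preserves supermodularity (Topkis, 1978).

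### 2.2 Construction from an Elimination Forest

An *elimination forest* is a rooted forest on $\mathcal T$ in which every pair from $\mathcal E$ consists of an ancestor and a descendant. Its height is the largest number of objects on a path from a root to a leaf. The *tree-depth* is the smallest possible height (Nešetřil and Ossona de Mendez, 2006). A chain of $n$ objects has tree-depth $\lfloor\log n\rfloor+1$.

**Theorem 1** *If $(\mathcal T,\mathcal E)$ has tree-depth $h$, then $\sigma(\mathbf g)\le k^h$ for every $\mathbf g$. Moreover, $G'$ can be taken to be a sum of supermodular pairwise functions on the same graph.*

**Proof** Fix an elimination forest of height $h$, and let $\delta_t\in\{1,\dots,h\}$ be the depth of $t$. Let $\mathcal Z_t$ be the set of words of length $\delta_t$ over $\mathcal Y$, in lexicographic order. Let $\pi_t$ return the last letter.

Number the words of length $h$ in lexicographic order. The extensions of a word $u$ then form an interval $[a(u),b(u)]$, and both $a$ and $b$ increase on each $\mathcal Z_t$. For $\{t,t'\}\in\mathcal E$ with $t$ an ancestor of $t'$, and for $u\in\mathcal Z_t$, $v\in\mathcal Z_{t'}$, put

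$$\Delta(u,v)=\max\{0,a(u)-b(v)\}+\max\{0,a(v)-b(u)\},$$

$$g'_{tt'}(u,v)=g_{tt'}(v_{\delta_t},v_{\delta_{t'}})-M\Delta(u,v),$$

where $M=\sum_{\mathcal E}(\max g_{tt'}-\min g_{tt'})$. Each summand of $\Delta$ is a convex function of the difference of two increasing functions, so $-\Delta$ is supermodular. The first term of $g'_{tt'}$ depends only on $v$. Hence $g'_{tt'}$ is supermodular. Let $G'$ be the sum of these functions.

The value $\Delta(u,v)$ is zero if $u$ is a prefix of $v$, and at least one otherwise. If $\Delta$ vanishes on all edges, then $G'(\mathbf z)=G(\pi(\mathbf z))$. Otherwise $G'(\mathbf z)\le G(\pi(\mathbf z))$ by the choice of $M$. Every $\mathbf y$ is attained in the first way: let $z_t$ list the labels of $\mathbf y$ on the path from the root to $t$. ■

The sublabels in this construction do not depend on $\mathbf g$, and $G'$ is linear in $(\mathbf g,M)$. It therefore fits the linear parametrization used in discriminative learning. The lower bounds assume neither property.

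## 3. Solution Sets of Refined Problems

In this section we reduce lower bounds on $\sigma(\mathbf g)$ to a question about overlapping intervals.

### 3.1 Lattice Covers

**Definition 2** *A* lattice cover *of a nonempty set $S\subseteq\mathcal Y^{\mathcal T}$ consists of finite totally ordered sets $\mathcal Z_t$, maps $\pi_t\colon\mathcal Z_t\to\mathcal Y$, and a set $L\subseteq\prod_t\mathcal Z_t$ that is closed under $\wedge$ and $\vee$ and satisfies $\pi(L)=S$. Its width is $\max_t|\mathcal Z_t|$. The smallest width is denoted by $\operatorname{wd}(S)$.*

**Lemma 1** *If $S$ is the set of solutions of (1) for some $\mathbf q$, then $\sigma(\mathbf g)\ge\operatorname{wd}(S)$.*

**Proof** The maximizers of the supermodular function $F'$ are closed under $\wedge$ and $\vee$. By (2), $\pi$ maps them onto $S$. ■

All our lower bounds are bounds on $\operatorname{wd}(S)$. The next lemma shows that other linear encodings of labels by cuts do not escape them.

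**Lemma 2** *Let $\mathcal C$ be a family of subsets of $N$ nodes that is closed under union and intersection, such as the family of minimum cuts of a network. Suppose that $\mathcal C$ is mapped onto $S$ so that every indicator $[\![y_t=a]\!]$ is an affine function of the characteristic vector of the subset. Then $N\ge\operatorname{wd}(S)-1$.*

**Proof** By the representation theorem of Birkhoff (1937), the nodes lying in some but not all members of $\mathcal C$ form partially ordered groups, and the members of $\mathcal C$ correspond to the down-sets of groups. Adding a given group changes the indicator vector of $y_t$ by a fixed vector. Let $\Omega_t$ be the set of groups for which this vector is nonzero.

For two incomparable groups there is a down-set to which either or both can be added. If both belonged to $\Omega_t$, each would subtract one from the indicator of the current label. Adding both would make this indicator negative. Hence $\Omega_t$ is totally ordered.

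Let $z_t$ be the number of groups of $\Omega_t$ in a down-set. It determines $y_t$, and intersection and union act on it as minimum and maximum. This gives a lattice cover of width at most $N+1$. ■

### 3.2 Decomposition into Cells

We call $S$ *$r$-thin* if for no edge $\{t,t'\}\in\mathcal E$ does the set $\{(y_t,y_{t'})\mid\mathbf y\in S\}$ contain a product of two $r$-element sets.

**Lemma 3** *Let $S$ be $r$-thin and let $K=\operatorname{wd}(S)$. There is a finite totally ordered set $\Theta$ and, for each object, a partition of $\Theta$ into at most $K$ intervals, called* cells, *with the following properties.*

1. *Each cell $c$ carries a list $\Lambda(c)$ of at most $r$ labels.*
2. *Write $c^+$ for the union of $c$ with the preceding and the following cell of the same object, where these exist. For every $\mathbf y\in S$ one can choose a cell $c_t$ of each object $t$ so that*

$$y_t\in\Lambda(c_t),\quad t\in\mathcal T,\qquad\qquad c_t^+\cap c_{t'}^+\ne\emptyset,\quad\{t,t'\}\in\mathcal E.\tag{3}$$

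**Proof** Take a lattice cover $L$ of width $K$, and delete from each $\mathcal Z_t$ the values not used in $L$. Let $\Theta$ be a maximal totally ordered subset of $L$. It contains the least and the greatest element of $L$.

Along $\Theta$, every coordinate takes all its values. Indeed, suppose that consecutive elements $\mathbf u<\mathbf v$ of $\Theta$ satisfy $u_t<i<v_t$. Choose $\mathbf a\in L$ with $a_t=i$. Then $(\mathbf a\vee\mathbf u)\wedge\mathbf v$ lies strictly between $\mathbf u$ and $\mathbf v$, contrary to maximality.

Scan $\mathcal Z_t$ upwards and cut it into blocks, closing a block as soon as its image under $\pi_t$ has $r$ labels. All blocks except possibly the last have exactly $r$ labels. A block $B$ defines the cell $\{\boldsymbol\theta\in\Theta\mid\theta_t\in B\}$, with list $\pi_t(B)$.

Given $\mathbf y\in S$, take $\mathbf z\in L$ with $\pi(\mathbf z)=\mathbf y$, and let $c_t$ be the cell of the block containing $z_t$. The first part of (3) is clear.

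Suppose that $c_t^+$ ends before $c_{t'}^+$ begins, for some edge $\{t,t'\}$. Then the block of $z_t$ has a successor $B$ which is not the last block, and the block of $z_{t'}$ has a predecessor $B'$. Both $B$ and $B'$ have exactly $r$ labels. The last element $\boldsymbol\theta$ of $c_t^+$ satisfies $\theta_t=\max B$ and $\theta_{t'}<\min B'$. Thus, for all $i\in B$ and $j\in B'$,

$$z_t\le i\le\theta_t,\qquad\theta_{t'}\le j\le z_{t'}.$$

Choose $\mathbf a,\mathbf b\in L$ with $a_t=i$ and $b_{t'}=j$. The element $(\mathbf a\wedge\boldsymbol\theta)\vee(\mathbf b\wedge\mathbf z)$ of $L$ has the value $i$ at $t$ and the value $j$ at $t'$. So every pair in $\pi_t(B)\times\pi_{t'}(B')$ occurs in $S$, which contradicts thinness. ■

## 4. Max-Sum Classifiers on a General Graph

**Theorem 2** *For every graph with $n$ objects and tree-depth $h$, and every $k$, there are functions $\mathbf g$ with values in $\{0,-1\}$ such that*

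$$\sigma(\mathbf g)\ge\left(\frac{k}{12\,n^3\ln k}\right)^h.$$

**Proof** We first construct a large thin solution set, and then show that every such set has large width.

Let $r=\lceil3n^2\ln k\rceil$, so that $2n^2\le r\le4n^2\ln k$. Set each value $g_{tt'}(y,y')$ independently to $-1$ with probability $1/n^2$, and to $0$ otherwise. Let $S=\{\mathbf y\mid G(\mathbf y)=0\}$.

The expectation of $|S|/k^n$ is at least $1-|\mathcal E|/n^2\ge1/2$. Hence $|S|\ge k^n/3$ with probability at least $1/4$. The probability that some $g_{tt'}$ vanishes on a product of two $r$-element sets is at most

$$|\mathcal E|\,k^{2r}e^{-r^2/n^2}\le\tfrac12n^2k^{-r}<\tfrac14.$$

We can therefore fix $\mathbf g$ so that $S$ is $r$-thin and $|S|\ge k^n/3$. The set $S$ is the solution set for $\mathbf q=\mathbf 0$. Let $K=\operatorname{wd}(S)$ and apply Lemma 3.

Fix $\mathbf y\in S$ and cells $c_t$ satisfying (3). Order the objects by $\min c_t^+$, breaking ties arbitrarily. Build an elimination forest recursively: make the first object of each connected component its root, delete it, and continue in the remaining components.

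We claim that if $t'$ is the parent of $t$, then

$$\min c_t^+\in c_{t'}^+.\tag{4}$$

The subtree of $t$ is a component obtained by deleting $t'$ from a connected set. It therefore contains a neighbour $u$ of $t'$. By the choice of the order and by (3),

$$\min c_{t'}^+\le\min c_t^+\le\min c_u^+\le\max c_{t'}^+,$$

which proves (4).

The forest has height at least $h$. So there are objects $t_1,\dots,t_h$ such that each $t_{i+1}$ is the parent of $t_i$. We describe $\mathbf y$ by the following data.

- The sequence $t_1,\dots,t_h$ has at most $n^h$ possibilities.
- The cell $c_{t_1}$ has at most $K$ possibilities.
- Each further cell $c_{t_{i+1}}$ has at most three possibilities. This follows from (4), because a point of $\Theta$ lies in $c^+$ for at most three cells $c$ of a given object.
- The labels of $t_1,\dots,t_h$ have at most $r^h$ possibilities, and the other labels have $k^{n-h}$.

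Consequently $k^n/3\le n^hK\,3^{h-1}r^hk^{n-h}$, that is, $K\ge(k/(3rn))^h$. The theorem follows from Lemma 1. ■

Theorems 1 and 2 give, for every fixed graph,

$$\lim_{k\to\infty}\frac{\log\max_{\mathbf g}\sigma(\mathbf g)}{\log k}=h.$$

In particular, all classifiers on a class of graphs have refinements of size polynomial in $n$ and $k$ if and only if the class has bounded tree-depth.

## 5. The Potts Classifier on a Chain

Theorem 2 says nothing when the label set is fixed and the number of objects grows, which is the usual situation in sequence labeling. The loss comes from naming the objects $t_1,\dots,t_h$. In this section we use planarity to avoid it.

The *Potts chain* has objects $1,\dots,n$, edges $\{t,t+1\}$, and $g_{t,t+1}(y,y')=-[\![y\ne y']\!]$.

**Theorem 3** *There is an absolute constant $C$ such that the following holds. For $k\ge3$, $\lambda=\log k$ and $n\ge2k$, the Potts chain satisfies*

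$$(n/k)^{\lambda-C\sqrt\lambda\,\log\lambda}\ \le\ \sigma(\mathbf g)\ \le\ k\,n^{\lambda}.$$

The upper bound is Theorem 1. For the lower bound, we show that the Potts chain simulates the walks in a certain sparse graph, and that the set of these walks has large width.

### 5.1 Walks Simulated by the Potts Chain

Let $s\ge2$, and let $p>s$ be a prime. We use a standard moment-curve construction (compare Wenger, 1991):

$$V=\mathbb F_p^s,\qquad\gamma(\xi)=(\xi,\xi^2,\dots,\xi^s),\qquad R=\{(v,v+\gamma(\xi))\mid v\in V,\ \xi\in\mathbb F_p\}.$$

For $\ell\ge2$, let $S_\ell\subseteq V^\ell$ be the set of walks $(v_1,\dots,v_\ell)$ with all consecutive pairs in $R$. We regard a walk as a labeling of a chain of $\ell$ objects, which we call *columns*.

For a nonempty set of columns $Q=\{t_1<\dots<t_j\}$, put

$$d(Q)=s+\sum_{i<j}\min\{t_{i+1}-t_i,\,s\}.$$

This is the size of $\bigcup_{t\in Q}\{t,\dots,t+s-1\}$. Hence $d$ is monotone under inclusion, and $d(Q)\ge|Q|$.

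**Lemma 4** *The set $S_\ell$ is $2$-thin. A uniformly random walk takes prescribed values on $Q$ with probability at most $(s/p)^{d(Q)}$.*

**Proof** By Newton's identities, for $j\le s<p$ the sum $\gamma(\xi_1)+\dots+\gamma(\xi_j)$ determines the multiset $\{\xi_1,\dots,\xi_j\}$.

Suppose that $u=v+\gamma(\xi_1)=v'+\gamma(\xi_3)$ and $u'=v+\gamma(\xi_2)=v'+\gamma(\xi_4)$. Then $\gamma(\xi_1)+\gamma(\xi_4)=\gamma(\xi_2)+\gamma(\xi_3)$. So either $\xi_1=\xi_2$ and $u=u'$, or $\xi_1=\xi_3$ and $v=v'$. This proves thinness.

In a random walk, $v_{t_1}$ is uniform, and the subsequent steps are independent of it and of each other. A sum of $j\le s$ steps takes a given value with probability at most $j!/p^j\le(s/p)^j$. For a longer sum, condition on all but $s$ of the steps. Multiplying these bounds over the gaps of $Q$ proves the second claim. ■

**Lemma 5** *If $k\ge2p^{s+1}$ and $n\ge(\ell+1)p^s$, then for some $\mathbf q$ the solution set $S$ of the Potts chain satisfies $\operatorname{wd}(S)\ge\operatorname{wd}(S_\ell)$.*

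**Proof** Put $\kappa=p^s$ and identify $V$ with $\{0,\dots,\kappa-1\}$. Define the following *segments* of objects:

- in stage $0$, the segments $(0,\kappa+v]$ for $v\in V$;
- in stage $i$, where $1\le i<\ell$, the segments $(i\kappa+v,(i+1)\kappa+v']$ for $(v,v')\in R$;
- in stage $\ell$, the segments $(\ell\kappa+v,n]$ for $v\in V$.

Give distinct labels to the segments within each stage. Use one set of $p^{s+1}$ labels for the even stages and a disjoint set for the odd stages. Two segments with the same label are then separated by at least one object.

Let $q_t(a)=-n$ if $t$ lies in no segment with label $a$. Otherwise let $q_t(a)$ be the sum of two rewards: $1/2$ if $t$ is the first object of that segment, and $1/2$ if it is the last.

A labeling that uses a value $-n$ has negative quality. In any other labeling, each maximal run of equal labels lies inside one segment. The run earns at most $1$, with equality exactly when it fills the segment. The pairwise terms subtract the number of runs minus one. Thus $F\le1$, and the solutions are exactly the tilings of the chain by whole segments.

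The tilings correspond to the walks in $S_\ell$, with the $i$-th break placed after object $i\kappa+v_i$. The object $i\kappa$ lies in the segment of stage $i-1$, so its label determines $v_i$. Restricting a lattice cover of $S$ to the objects $\kappa,2\kappa,\dots,\ell\kappa$ therefore gives a lattice cover of $S_\ell$. ■

### 5.2 Width of the Set of Walks

Suppose that every simple path in a graph has been assigned a nonempty subset of its vertices, called its *landmarks*. A *trace* is a set $W_0\cup\dots\cup W_j$, where $W_i$ is the set of landmarks of a simple path $\Pi_i$, and each $\Pi_{i+1}$ is a connected component of $\Pi_i-W_i$.

The next two lemmas say that in a planar graph the traces can be made few, and that every long path contains a well spread trace.

**Lemma 6** *In a connected planar graph with $N$ vertices, the landmarks can be assigned so that, for every $m$, at most $Ne^{53m}$ traces have $m$ vertices.*

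The proof is in Appendix A.

**Lemma 7** *Let a simple path be divided into $\ell$ nonempty consecutive parts, called columns $1,\dots,\ell$. For any assignment of landmarks, the path contains a trace $W$ whose set of columns $Q(W)$ satisfies $d(Q(W))\ge s\log(\ell/(4s))$.*

The proof is in Appendix B.

**Theorem 4** *Let $A=(12e^{53})^3$, suppose that $p\ge As$, and put $\beta=s\log(p/(As))$. Then*

$$\operatorname{wd}(S_\ell)\ge\frac1\ell\left(\frac{\ell}{4s}\right)^{\beta}.$$

**Proof** Let $K=\operatorname{wd}(S_\ell)$ and apply Lemma 3 with $r=2$. Form a graph $\Gamma$ on the cells. Join consecutive cells of the same column, and join intersecting cells of adjacent columns.

The graph $\Gamma$ is connected and has at most $\ell K$ vertices. To see that it is planar, number $\Theta$ by consecutive integers, and draw a cell $c$ of column $t$ as the rectangle $[t-1,t]\times[\min c-1,\max c]$. The rectangles have disjoint interiors, and adjacent cells share a boundary segment of positive length. Fix landmarks in $\Gamma$ by Lemma 6.

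Call a cell $c$ of column $t$ *open* for a walk $\mathbf v$ if $v_t$ is on the list of $c$, or of the cell preceding or following $c$. At most six values of $v_t$ make a given cell open.

Every walk has an open path across $\Gamma$. Take cells $c_t$ as in (3). Choose $\tau_0\in c_1$, $\tau_\ell\in c_\ell$, and $\tau_t\in c_t^+\cap c_{t+1}^+$ for $1\le t<\ell$. In column $t$, pass through consecutive cells from the one containing $\tau_{t-1}$ to the one containing $\tau_t$. These cells lie in $c_t^+$, so they are open and there are at most three of them. Together they form a simple path through all the columns in order.

Put $d_0=s\log(\ell/(4s))$. By Lemma 7, every walk has a trace $W$ of open cells such that

$$d(Q(W))\ge d_0\qquad\text{and}\qquad d(Q(W))\ge|Q(W)|\ge|W|/3.\tag{5}$$

Now fix a trace of $m$ cells that satisfies (5), and write $d=d(Q(W))$. By Lemma 4, all its cells are open for a uniformly random walk with probability at most

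$$6^m\left(\frac sp\right)^d=6^mA^{-d}\left(\frac{As}p\right)^d\le\frac{1}{2^me^{53m}}\left(\frac{As}p\right)^{d_0}.$$

Some such trace is open for every walk. The union bound and Lemma 6 give

$$1\le\sum_{m\ge1}\ell K\,2^{-m}\left(\frac{As}p\right)^{d_0}=\ell K\left(\frac{\ell}{4s}\right)^{-\beta}.$$

■

### 5.3 Choice of the Parameters

**Proof of Theorem 3** We may assume that $k$ exceeds an absolute constant, since for the remaining $k\ge3$ a large $C$ makes the lower bound trivial.

Put $s=\lfloor\sqrt\lambda\rfloor$ and $P=(k/2)^{1/(s+1)}$. By Bertrand's postulate there is a prime $p\in(P/2,P]$. Then $2p^{s+1}\le k$ and $\log p\ge(\lambda-1)/(s+1)-1$. For large $k$ it follows that $p\ge As$ and

$$\beta\ge\lambda-O(\sqrt\lambda\log\lambda),\qquad\beta\ge1.\tag{6}$$

Let $\ell=\lceil4sn/k\rceil$. Then

$$(\ell+1)p^s\le\frac{6sn}{k}\cdot\frac{k}{2p}\le n,$$

so Lemma 5 applies. With Lemma 1 and Theorem 4 we obtain

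$$\sigma(\mathbf g)\ge\frac1{4s}\left(\frac\ell{4s}\right)^{\beta-1}\ge\frac{(n/k)^{\beta-1}}{4s}\ge(n/k)^{\beta-1-\log(4s)}.$$

The last step uses $n/k\ge2$. The claim now follows from (6). ■

**Corollary 1** *On a chain of any length $n\ge2$, with $h=\lfloor\log n\rfloor+1$ and $k\ge3$,*

$$k^{(1-\varepsilon_k)h}\le\max_{\mathbf g}\sigma(\mathbf g)\le k^h,$$

*where $\varepsilon_k=O(\log\log k/\sqrt{\log k})$ does not depend on $n$.*

**Proof** Again we may assume that $k$ is large. If $\log n\le\sqrt\lambda$, use Theorem 2.

Otherwise take $s$ and $p$ as above and $\ell=n$. Embed $V$ in $\mathcal Y$, and let $\mathbf g$ be $0$ on $R$ and $-1$ elsewhere. The solution set for $\mathbf q=\mathbf 0$ is $S_n$. Theorem 4 gives

$$\log\sigma(\mathbf g)\ge\beta\,(\log n-\log(4s))-\log n.$$

By (6) and $\log n>\sqrt\lambda$, this is at least $\big(1-O(\log\lambda/\sqrt\lambda)\big)\lambda h$. ■

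## 6. Conclusions

Every max-sum classifier becomes supermodular once its labels are split finely enough, and the exponent of the required number of sublabels is the tree-depth of the graph. For the Potts chain with $n=k^2$, dynamic programming takes polynomial time, while the smallest refinement has $k^{\Theta(\log k)}$ sublabels. The classifiers with a strictly trivial equivalent handle chains with their original labels, so splitting labels in the supermodular class is not an efficient substitute for them.

The lower bounds concern refinements that reproduce a classifier for all unary qualities. They do not cover approximation, agreement on a finite training set, or algorithms that compute several cuts.

The constants in Section 5 are large, and Theorem 3 gives no information for small $k$. Small label sets can behave differently: with two labels on a tree, reordering already gives $\sigma(\mathbf g)=2$. We leave open the order of $\sigma$ for the three-label Potts chain, and whether Corollary 1 holds uniformly over all graphs of bounded degree.

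## Appendix A.

Here we prove Lemma 6. We use the theorem of Koebe (1936): the vertices of a finite connected simple planar graph can be represented by disks with disjoint interiors, so that adjacent vertices correspond to tangent disks. We identify vertices with disks and write $\operatorname{rad}D$ for the radius of $D$.

**Choice of landmarks.** Let $\rho_1\ge\rho_2\ge\cdots$ be the radii on a simple path. Choose $w$ to maximize $w^2\rho_w$, and take the $w$ largest disks as the landmarks, breaking ties arbitrarily. Put $\rho=\rho_w$. Since $\rho_i\le\rho w^2/i^2$ for all $i$,

$$\prod_{i\le w}\frac{\rho_i}{\rho}\le\left(\frac{w^w}{w!}\right)^2\le e^{2w},\qquad\sum_{i>w}\rho_i\le w\rho.\tag{7}$$

**Cost of a step.** For disks $D,D'$ of the packing, define

$$\operatorname{cost}(D,D')=\max\left\{1,\ \frac{\operatorname{rad}D}{\operatorname{rad}D'},\ \frac{\operatorname{dist}(D,D')}{\operatorname{rad}D}\right\},$$

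where $\operatorname{dist}$ is the distance between the disks as sets.

Suppose that $\operatorname{cost}(D,D')\le a$, and rescale so that $\operatorname{rad}D=1$. Then $D'$ contains a disk of radius $1/a$ that includes a point of $D'$ nearest to $D$. This smaller disk lies within distance $1+a+2/a\le4a$ of the centre of $D$. Comparing areas, at most $16a^4$ disks $D'$ have cost at most $a$. Grouping the costs between consecutive powers of two gives

$$\sum_{D'}\operatorname{cost}(D,D')^{-5}\le\sum_{j\ge0}16\cdot2^{4(j+1)}\,2^{-5j}=512.\tag{8}$$

**Traversal of a trace.** Consider a trace $W_0\cup\dots\cup W_j$ of $m$ disks, arising from paths $\Pi_0,\dots,\Pi_j$. For $i\ge1$, at least one end of $\Pi_i$ is adjacent to a disk of $W_{i-1}$. Choose such a disk and call it the *exit* of $\Pi_i$. The exit is at least as large as every disk of $\Pi_i$.

A *sweep* of $\Pi_i$ starts at one of its landmarks and visits the successive landmarks in one direction, up to the last one. If this direction leads to the exit, the sweep may finish with a step to the exit.

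Let $w$ and $\rho$ be the quantities in (7) for $\Pi_i$. Consider a step of a sweep from $D$ to $D'$, and let $\eta$ be the sum of the radii of the disks that it skips. Then $\operatorname{dist}(D,D')\le2\eta$, and both disks have radius at least $\rho$. Hence

$$\operatorname{cost}(D,D')\le\frac{\operatorname{rad}D}{\rho}\,e^{2\eta/\rho}.$$

In one sweep, each landmark begins at most one step, and each other disk is skipped at most once. By (7), a sweep has at most $w$ steps, and the product of their costs is at most $e^{4w}$.

Start at any disk of $W_j$. For $i=j,\dots,1$, sweep $\Pi_i$ away from its exit, then sweep back and step to the exit. Finally sweep $\Pi_0$ in one direction and then in the other. The resulting sequence visits exactly the disks of the trace. It has at most $2m$ steps, and the product of their costs is at most $e^{8m}$. By repeating the last disk, at cost one, we make the number of steps exactly $2m$.

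**Counting.** Give each sequence of disks the weight $\prod\operatorname{cost}^{-5}$, where the product runs over its steps. By (8), the sequences with $2m$ steps have total weight at most $N\cdot512^{2m}$. Every trace of $m$ disks yields such a sequence of weight at least $e^{-40m}$, and different traces yield different sequences. The number of these traces is therefore at most $N(512^2e^{40})^m\le Ne^{53m}$. ■

## Appendix B.

Here we prove Lemma 7. We construct paths $\Pi_i$ and intervals $[a_i,b_i]$ with integer endpoints. The path $\Pi_i$ will contain all vertices of the given path whose columns lie strictly between $a_i$ and $b_i$. Let $\Pi_0$ be the given path and let $[a_0,b_0]=[0,\ell+1]$.

Let $W_i$ be the landmarks of $\Pi_i$. Cut $[a_i,b_i]$ at those columns of $W_i$ that lie in its interior. Let $[a_{i+1},b_{i+1}]$ be a longest piece, and discard the others.

If the retained piece has length one, stop. Otherwise the vertices in its interior columns form a subpath that avoids $W_i$. Let $\Pi_{i+1}$ be the component of $\Pi_i-W_i$ containing this subpath. The paths shrink strictly, so the process terminates. The union $W$ of the sets $W_i$ is a trace.

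Let $Q'\subseteq Q(W)$ be the set of all cutting columns. It is nonempty, and it divides $[0,\ell+1]$ into the discarded pieces and the final piece of length one.

Put $\psi(x)=s\log(1+x/(2s))$. For $x\ge0$ we have $0<\psi'(x)\le1$ and $\psi(2x)-\psi(x)\le s$. Therefore

$$\psi(x+x')\le\psi(x)+\min\{x',s\},\qquad0\le x'\le x.\tag{9}$$

Start from the final piece and add back the lengths of the discarded pieces one at a time, going through the rounds in reverse order. A longest piece was retained in every round, so (9) applies to every addition. As $\psi(1)\le1$, we get

$$s\log\frac{\ell}{2s}\le\psi(\ell+1)\le\sum_{\text{pieces}}\min\{\text{length},s\}.$$

The two outermost pieces contribute at most $2s$ to this sum, and the others contribute $d(Q')-s$. Hence

$$d(Q(W))\ge d(Q')\ge s\log\frac{\ell}{2s}-s=s\log\frac{\ell}{4s}.$$

■
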